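# Which Way or How Far? A Distribution-Free Comparison Between Look-Ahead and Masked Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage of masked over autoregressive pretraining in classification has been attributed to the smaller singular values of its co-occurrence matrix, an ordering proved on a toy model. The two objectives differ in two respects: masked pretraining reads in both directions, and it draws its target from a wide window. In this paper, we ask how much of the spectral difference is due to direction, and we answer for arbitrary text distributions. We first determine exactly how large a masked singular value can be, given the autoregressive one. The excess is at most $m^{-1/2}$ when $m$ tokens are masked. We then give both objectives the same window width $t$. Summed over all widths with weight $1/t$, the difference between their $j$-th squared singular values is at most $(\frac12+o(1))\ln j$, whatever the sequence length and vocabulary. The constant $\frac12$ is optimal. At most scales, the two objectives also learn interchangeable token embeddings and, given an eigengap, nearly the same features.

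## 1 Introduction

Generative self-supervised learning (SSL) trains a network to predict some tokens of a text from others. Autoregressive SSL predicts the token that follows a prefix (Radford et al., 2018), and masked SSL predicts hidden tokens from visible ones (Devlin et al., 2019). Zhang et al. (2024) compared the two through the normalized co-occurrence matrix of contexts and targets. They bounded the downstream classification error by its trailing singular values, and showed that masked SSL has the smaller singular values on a toy model whose tokens are independent given the class. They then proposed a *diversity-enhanced* autoregressive objective, which predicts a random one of the next $t$ tokens. It improves classification in their experiments, but its spectrum was not analyzed.

This objective permits a controlled comparison. Fix a window of $t$ tokens and draw the target from it. One model *looks ahead*: it sees only text before the window. The other *looks around*: it sees a random part of the window itself. **Once the windows are equal, how much does direction still matter?**

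In this paper, we show that direction can matter at any one width, but that no text distribution can make it matter at many widths. For samples of length $s$, the widths $1,\dots,s$ span about $\ln s$ units on a logarithmic scale. Over this whole range, the $j$-th squared singular values accumulate a difference of at most about $\frac12\ln j$.

Our contributions are the following.

- We extend the toy-model ordering to every distribution, with the exact correction term (Theorem 4.1).
- We show that a much wider window gives smaller singular values, up to a small error, whichever way either model looks (Theorem 4.2).
- As our main result, we determine the worst-case total difference at equal widths. It is $(\frac12+o(1))\ln\min(j,\ln s)$ (Theorem 4.3).
- We carry the comparison over to the learned embeddings, features and linear probes (Theorem 4.4).

## 2 Related Work

**Spectral Theory of SSL.** HaoChen et al. (2021) introduced the spectral loss and related its minimizers to a matrix decomposition. Zhang et al. (2024) applied this view to generative SSL, and their Theorem 4.2 is the closest result to ours. Later work gives downstream guarantees through the mask graph (Zhang et al., 2026), compares masked regression with PCA in high dimension (Wortsman Zurich et al., 2026), and compares causal and masked objectives for in-context learning (Liu et al., 2026). We know of no earlier comparison of the two co-occurrence spectra for general distributions.

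**Predicting Beyond the Next Token.** Multi-token prediction uses a separate head for each future position (Gloeckle et al., 2024). Mahajan et al. (2026) train a single head on a random future token or on a bag of future words, which is closer to the objective studied here. Their evidence is empirical.

**Selective Prediction.** Drucker (2013) showed that the average of a future window of any bounded sequence of length $s$ can be predicted with squared error $O(1/\log s)$ if the scale is chosen at random. Qiao and Valiant (2019) proved a matching lower bound and treated concatenation-concave statistics. We take the idea of telescoping across scales from these works. Their doubling argument adapts to the sum of the top $j$ eigenvalues, which is convex, and gives a total difference of $O(j)$. An individual eigenvalue is in general neither convex nor concave. Reducing $O(j)$ to $\frac12\ln j$ requires a different estimate (Lemma A.4).

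## 3 Mathematical Formulation

Let $p$ be any distribution on $V^s$, where the vocabulary $V$ is finite and $s\ge2$. Let $\mu(w)=\frac1s\sum_kP(x_k=w)$ be the token frequency, and discard tokens with $\mu(w)=0$. Functions on $V$ carry the norm of $L^2(\mu)$. We fix a mask ratio $\rho\in(0,1)$. Constants $C$ are absolute, constants $C_\rho$ depend only on $\rho$, and both may change between lines.

### 3.1 Pretraining Objectives

An objective is a joint law of a context $X$ and a target token $X^+$. As in Zhang et al. (2024), the model is not told which of the candidate positions supplies the target.

**Masked SSL ($M$).** Hide a uniformly random set of $m$ of the $s$ positions, where $1\le m<s$. The context consists of the visible tokens and their positions. The target is a uniformly random hidden token.

For the next two objectives, we concatenate independent samples into a stream $(x_i)_{i\in\mathbb Z}$, one sample being $x_1,\dots,x_s$. Draw $k$ uniformly from $\{0,\dots,s-1\}$ and call $x_{k+1},\dots,x_{k+t}$ the *window*. It may run into the next sample.

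**Look-ahead of width $t$ ($K_t$).** The context is $(x_1,\dots,x_k)$ and the target is a uniformly random token of the window. This is the diversity-enhanced objective, and $K_1$ is autoregressive SSL.

**Look-around of width $t$ ($M_t$).** Apply masked SSL to the window, hiding $\lceil\rho t\rceil$ tokens. Our results are unchanged if the context also includes text outside the window.

### 3.2 Revisiting Objectives from an Operator Perspective

In every case $X^+\sim\mu$. The normalized co-occurrence matrix is

$$\bar A_{X,w}=\frac{P(X,\,X^+=w)}{\sqrt{P(X)\mu(w)}}.$$

For $g:V\to\mathbb R$, define

$$Q(g)=\|\bar A(\sqrt\mu\,g)\|_2^2=\mathbb E\big(\mathbb E[g(X^+)\mid X]\big)^2 .$$

We identify this quadratic form with an operator $0\preceq Q\preceq I$ on $L^2(\mu)$, and write $M,K_t,M_t$ for the operators of the three objectives. The $j$-th largest eigenvalue $\lambda_j(Q)$ is the squared singular value $\sigma_j^2(\bar A)$, taken to be zero for $j>|V|$. We put $S_d(Q)=\sum_{j\le d}\lambda_j(Q)$.

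### 3.3 Learned Features

For an encoder $f$ and token embeddings $W=(w_1,\dots,w_d):V\to\mathbb R^d$ with $d\le|V|$, the spectral loss is

$$\mathcal L(f,W)=-2\,\mathbb E\,f(X)^\top W(X^+)+\mathbb E\big(f(X)^\top W(X^-)\big)^2,$$

where $X^-\sim\mu$ is independent of $X$. The factor $2$ only rescales the minimizers. Since the loss depends on the product $f^\top W$, we take the $w_i$ orthonormal. Then

$$\mathcal L(f,W)=\mathbb E\big|f(X)-\mathbb E[W(X^+)\mid X]\big|^2-\sum_{i\le d}Q(w_i).\tag{1}$$

Thus an optimal $W$ spans a top-$d$ eigenspace of $Q$, and the optimal encoder is the conditional mean embedding of the target.

## 4 A Distribution-Free Comparison between Look-Ahead and Masked SSL

All proofs are in Appendix A.

### 4.1 Comparing the Singular Values

#### 4.1.1 Windows of Different Widths

We begin with the two original objectives, whose windows have widths $1$ and $s$.

**Theorem 4.1.** *Let $\sigma=\sqrt{\lambda_j(K_1)}$ and $\sigma'=\sqrt{\lambda_j(M)}$. For every $p$ and $j$,*

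$$1-\sigma'^2\ \ge\ \frac{m-1}{m}\left(\sqrt{1-\sigma^2}-\frac{\sigma}{\sqrt{s-1}}\right)_+^2 .\tag{2}$$

*In particular, $\sigma'\le\sigma+m^{-1/2}$. For all $1\le m<s$, $j\ge3$ and $\sigma\in(0,1)$, the right side of (2) is the infimum of $1-\sigma'^2$ over vocabularies and distributions with that value of $\sigma$.*

The toy-model ordering therefore holds approximately on all data. It can fail, and the supremum of the failure is exactly $m^{-1/2}$. The next theorem shows that such an ordering is produced by width alone.

**Theorem 4.2.** *Let $8t\le u\le s$, $Q\in\{K_t,M_t\}$ and $Q'\in\{K_u,M_u\}$. For every $p$ and $j$,*

$$\lambda_j(Q')\ \le\ \lambda_j(Q)+C\Big(\frac tu\Big)^2\ln^4\frac ut+\frac{C_\rho}{t}.$$

In particular, a causal model with a wide window is, up to this error, at least as well connected as a bidirectional model with a narrower one.

#### 4.1.2 Windows of Equal Width

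To isolate the effect of direction, define

$$\mathcal D_j(p)=\sum_{t=1}^{s}\frac1t\,\big|\lambda_j(M_t)-\lambda_j(K_t)\big|.$$

The weight $1/t$ gives each doubling of the width about the same mass. The trivial bound is $1+\ln s$.

**Theorem 4.3.** *Let $n=\max\{16,\min(j,\ln s)\}$. Taking the supremum over all finite $V$ and all distributions $p$ on $V^s$,*

$$\frac12\ln n-\frac12\ln\ln n-C_\rho\ \le\ \sup_p\mathcal D_j(p)\ \le\ \frac12\ln n+3\ln\ln n+C_\rho .$$

Two regimes follow.

**A fixed index.** The total difference stays bounded as $s\to\infty$. The widths at which the $j$-th squared singular values differ by more than $\delta$ have total weight at most $(\frac12+o(1))(\ln j)/\delta$, however long the samples are.

**An arbitrary index.** Even if $j$ and the vocabulary grow with $s$, the worst case is $(\frac12+o(1))\ln\ln s$. This is a vanishing fraction of the available $\ln s$.

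The constant $\frac12$ is the reciprocal of the exponent $2$ in Theorem 4.2. Looking ahead by $t$ retains all that is visible at width $Lt$, up to an error of about $L^{-2}$. On a top-$j$ eigenspace, these errors telescope to about $j/L^2$. Replacing $t$ by $Lt$ costs $\ln L$, and the best choice is $L\approx\sqrt j$.

### 4.2 Generalization on Linear Classification

Similar spectra need not give similar features, so we compare the minimizers directly. Let $(f_t,W_t)$ and $(f'_t,W'_t)$ be any minimizers of (1) for $K_t$ and $M_t$. Let $X$ and $X'$ be the look-ahead and look-around contexts of the same window, and put $\gamma_t=\lambda_d(M_t)-\lambda_{d+1}(M_t)$.

**Theorem 4.4.** *For every $p$ and $d\le|V|$, there are $\varepsilon_t\ge0$ with $\sum_{t\le s}\varepsilon_t/t\le C_\rho d$ such that:*

1. *With its best encoder, $W_t$ is within $\varepsilon_t$ of the optimal look-around loss.*
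2. $\mathbb E\big|f_t(X)-\frac1t\sum_{i=1}^tW_t(x_{k+i})\big|^2\le\varepsilon_t$.
3. *For some orthogonal matrix $O_t$, we have $\gamma_t\,\mathbb E|f_t(X)-O_tf'_t(X')|^2\le\varepsilon_t$.*

If $t$ is drawn with probability proportional to $1/t$, the mean of $\varepsilon_t/d$ is at most $C_\rho/\ln s$. At such a width, the optimal causal encoder approximates the average embedding of a window that it has not seen.

Part 3 transfers linear probes, for any label. Suppose $\gamma_t>0$, and that a probe with rows of norm at most one classifies either model's features with margin $\eta$, except with probability $\beta$. By Markov's inequality, the rotated probe has error at most $\beta+4\varepsilon_t/(\gamma_t\eta^2)$ on the other model's features.

### 4.3 Discussion

Zhang et al. (2024) credited the connectivity of masked SSL to the diversity of its targets. Our results confirm this for all distributions, and bound what is left for bidirectionality to explain.

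The results concern population minimizers of the spectral loss, with unrestricted encoders evaluated on pretraining contexts. They do not cover models that make a separate prediction at each masked position, and they make no claim about content generation. The constants $C_\rho$ are not optimized, and we do not determine the second-order term in Theorem 4.3.

## 5 Extremal Distributions

We report no experiments. The sharpness claims rest on two explicit constructions.

### 5.1 A Shifted First Token Reverses the Ordering

Let $V=\{0,\dots,N\}$. Draw $i\in\{0,\dots,N-1\}$ with probability $p_i\propto\theta^i$, and output

$$x=(i+1,\,i,\,i,\dots,i).$$

An autoregressive model cannot predict the first token, while a masked model recovers it from any other. As $N\to\infty$, these distributions approach equality in (2).

### 5.2 Topics with Separated Time Scales Maximize the Effect of Direction

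Consider a sample of independent uniform signs, each repeated over a block of length $T\ll t$. The window average has variance of order $T/t$, and looking around detects it. Looking ahead detects only the current block, which contributes at most $(T/t)^2$. Taking $T$ to be a small constant times $t$ gives a constant gap at any prescribed large width.

To make one singular value show such a gap repeatedly, we combine many scales. Let $q\ge3$, $j\ge2q$ and $s\ge q^{3q+3}$. For $1\le i\le q$, put

$$T_i=q^{3i},\qquad c_i=1-i/q .$$

Each sample picks one of $j-q$ classes uniformly.

- A class $i\le q$ has two tokens, $(i,+)$ and $(i,-)$. With probability $c_i$, the whole sample has one uniform sign (*constant mode*). Otherwise, consecutive blocks of length $T_i$ receive independent uniform signs, the last block possibly being shorter (*block mode*).
- Each remaining class repeats a single token of its own.

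The vocabulary has exactly $j$ tokens. We show that $\mathcal D_j(p)\ge\frac12\ln q-C_\rho$.

## 6 Conclusion

In this paper, we separated the two differences between autoregressive and masked SSL in the co-occurrence framework. The width of the target window approximately orders the singular values on every distribution. At equal widths, direction contributes a total of $(\frac12+o(1))\ln\min(j,\ln s)$ in the worst case, out of $\ln s$. For long samples, a causal objective therefore reproduces the connectivity of masked SSL at most scales.

## A Proofs

We use the Courant–Fischer and Weyl theorems, and Ky Fan's principle that $S_d(Q)$ is the largest trace of $Q$ on a $d$-dimensional subspace.

### A.1 Reduction to Window Averages

Let $G$ be the average of $g$ over the window, and set $B_t(g)=\mathbb EG^2$. Since $K_t(g)=\mathbb E(\mathbb E[G\mid X])^2$, we have $K_t\preceq B_t$. Define $B$ in the same way from the average over a whole sample.

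**Lemma A.1.**

*(a) We have $I-M\succeq\frac{s(m-1)}{m(s-1)}(I-B)$, with equality if the context determines the sample.*

*(b) For the look-around objective, $Z=\mathbb E[g(X^+)\mid X']$ satisfies*

$$|M_t(g)-B_t(g)|+\mathbb E(Z-G)^2\le C_\rho\|g\|^2/t .$$

*Proof.* Hide $m$ of $t$ tokens, where $1\le m<t$. Let $G^{\rm h}$ and $G^{\rm v}$ be the averages of $g$ over the hidden and visible tokens. Given the tokens, $G^{\rm h}$ has mean $G$. The variance formula for sampling without replacement gives

$$\mathbb E(G^{\rm h}-G)^2=\kappa\big(\|g\|^2-\mathbb EG^2\big),\qquad\kappa=\frac{t-m}{m(t-1)}\le\frac1m .$$

The conditional mean $Z$ of the target is also the conditional mean of $G^{\rm h}$. Hence

$$\mathbb EZ^2=\mathbb EG^2+\kappa\big(\|g\|^2-\mathbb EG^2\big)-\mathbb E(G^{\rm h}-Z)^2 .$$

Applied to a whole sample, this proves (a).

Since $G^{\rm v}$ is a function of the context,

$$\mathbb E(G^{\rm h}-Z)^2\le\mathbb E(G^{\rm h}-G^{\rm v})^2=\Big(\frac t{t-m}\Big)^2\mathbb E(G^{\rm h}-G)^2 .$$

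For $m=\lceil\rho t\rceil$ and $t\ge2/(1-\rho)$, we have $\kappa\le1/(\rho t)$ and $t/(t-m)\le2/(1-\rho)$, which proves (b). For smaller $t$, enlarge $C_\rho$. ∎

### A.2 Proof of Theorem 4.1

**The inequality.** Give random vectors in $\mathbb R^s$ the inner product $\langle y,z\rangle=\frac1s\sum_k\mathbb Ey_kz_k$. Let $\Pi$ be the orthogonal projection that subtracts the average of the coordinates. For a unit function $g$, define

$$y_k=g(x_k),\qquad\xi_k=y_k-\mathbb E[y_k\mid x_{<k}],\qquad\alpha^2=K_1(g).$$

Then $\|y\|=1$, $\|\Pi y\|^2=1-B(g)$ and $\langle y,\xi\rangle=\|\xi\|^2=1-\alpha^2$.

Suppose $\alpha<1$. The angle between $y$ and $\xi$ is $\arcsin\alpha$. The $\xi_k$ are martingale differences, so $\|\xi-\Pi\xi\|^2=\|\xi\|^2/s$. Thus the angle between $\xi$ and $\Pi\xi$ is $\arcsin s^{-1/2}$. By the triangle inequality for angles,

$$\sqrt{1-B(g)}\ \ge\ \frac{\langle y,\Pi\xi\rangle}{\|\Pi\xi\|}\ \ge\ \cos\big(\arcsin\alpha+\arcsin s^{-1/2}\big)=\sqrt{\tfrac{s-1}s}\Big(\sqrt{1-\alpha^2}-\tfrac\alpha{\sqrt{s-1}}\Big).$$

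The resulting bound is trivial when $\alpha=1$, and it decreases in $\alpha$. On the orthogonal complement of the top $j-1$ eigenvectors of $K_1$, we have $\alpha\le\sigma$. Lemma A.1(a) and Courant–Fischer now give (2).

Put $\kappa=\frac{s-m}{m(s-1)}$ and $\varphi=\min\{\pi/2,\arcsin\sigma+\arcsin s^{-1/2}\}$. Then (2) reads $\sigma'^2\le\kappa+(1-\kappa)\sin^2\varphi$. Since $\sin\varphi\le\sigma+s^{-1/2}$ and $\kappa+(1-\kappa)/s=1/m$,

$$\sigma'^2\le\frac1m+\frac{2\sigma}{\sqrt s}+\sigma^2\le(\sigma+m^{-1/2})^2 .$$

**Sharpness.** Use the distribution of Section 5.1 with $\theta=\frac{\sigma^2}{(s-1)(1-\sigma^2)}$. With $p_{-1}=p_N=0$,

$$\mu(i)=\frac{(s-1)p_i+p_{i-1}}s,\qquad K_1(g)=\frac{s-1}s\sum_ip_ig(i)^2+\frac1s\big(\mathbb Eg(x_1)\big)^2 .$$

The first term is diagonal. Its eigenvalues are $1$, then $\sigma^2$ with multiplicity $N-1$, then $0$. The second term is positive of rank one. Interlacing gives $\lambda_j(K_1)=\sigma^2$ for $3\le j\le N$.

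One visible token and its position determine the sample, so Lemma A.1(a) is an equality. Moreover,

$$\|g\|^2-B(g)=\frac{s-1}{s^2}\sum_{i<N}p_i\big(g(i+1)-g(i)\big)^2 .$$

Let $g(i)=p_i^{-1/2}$ on an interval of $h$ points in $\{1,\dots,N-1\}$, and let $g$ vanish elsewhere. Then $\|g\|^2=h(s-1)/(s\sigma^2)$. As $h\to\infty$,

$$1-\frac{B(g)}{\|g\|^2}\ \longrightarrow\ \frac{\sigma^2}s(\theta^{-1/2}-1)^2=\frac{s-1}s\Big(\sqrt{1-\sigma^2}-\frac\sigma{\sqrt{s-1}}\Big)^2 .$$

Functions on $j$ disjoint, nonadjacent intervals are orthogonal for both $I$ and $B$. Courant–Fischer therefore proves sharpness when $\sigma^2\le1-1/s$.

If $\sigma^2>1-1/s$, mix in $j$ constant samples on new tokens. This adds diagonal entries $1-1/s<\sigma^2$ to the first term of $K_1$, so $\lambda_j(K_1)$ remains $\sigma^2$. It also makes $\lambda_j(M)=1$, which is equality in (2). ∎

### A.3 Proof of Theorem 4.2

We first pass to continuous widths. Define the forward average and the exponential moving average

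$$P_tz(\tau)=\frac1t\int_\tau^{\tau+t}z(v)\,dv,\qquad R_tz(\tau)=\frac1t\int_0^\infty e^{-v/t}z(\tau-v)\,dv .$$

These operators commute, and $z=R_tz+t(R_tz)'$. The squared moduli of their Fourier multipliers are

$$F_t(\omega)=\frac{\sin^2(t\omega/2)}{(t\omega/2)^2},\qquad\ell_t(\omega)=\frac1{1+t^2\omega^2}.$$

For $L\ge2$, we will use

$$F_t\le\ell_{t/4},\qquad\ell_L(1-F_1)\le\frac2{L^2}\,\ell_{1/L}(1-\ell_L),\qquad\ell_{1/L}(1-\ell_L)=\frac{\ell_{1/L}-\ell_L}{1-L^{-4}}.\tag{3}$$

The first relation says $\sin^2z\le z^2/(1+z^2/4)$. This is trivial for $z^2\ge4/3$, and otherwise follows from $\sin^2z\le z^2-z^4/3+2z^6/45\le z^2(1-z^2/4)$. The second follows from $1-F_1\le\min(1,\omega^2)\le2\omega^2\ell_{1/L}$ and $\omega^2\ell_L=(1-\ell_L)/L^2$. The third is a direct calculation.

Put $Y(\tau)=g(x_{\lfloor\tau\rfloor})$, let $\mathcal F_\tau$ be generated by $(x_i)_{i\le\tau}$, and write $\|Z\|_*^2=\frac1s\int_0^s\mathbb EZ(\tau)^2d\tau$. Thus $\|Y\|_*=\|g\|$. For real $t>0$, define the quadratic forms

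$$\tilde B_t(g)=\|P_tY\|_*^2,\qquad\tilde K_t(g)=\big\|\mathbb E[P_tY(\tau)\mid\mathcal F_\tau]\big\|_*^2,\qquad\Lambda_t(g)=\|R_tY\|_*^2 .$$

**Lemma A.2.** *For an integer $t\ge1$ and real $t'\in[t,t+1]$, both $\|\tilde B_{t'}-B_t\|$ and $\|\tilde K_{t'}-K_t\|$ are at most $8/t$.*

*Proof.* Write $\tau=k+\theta$ with $0\le\theta<1$. Then $P_{t'}Y(\tau)-G=\int\nu(v)Y(k+v)\,dv$, where $\nu$ is the difference of the uniform densities on $[\theta,\theta+t']$ and $[1,t+1]$. Both densities are at least $1/(t+1)$ on $[1,t]$, so $\int|\nu|\le4/(t+1)$.

For uniform $k$, each $Y(k+v)$ has $L^2$ norm $\|g\|$. Hence the two averages have norm at most $\|g\|$ and differ by at most $4\|g\|/t$. The same holds after conditioning on $\mathcal F_\tau=\mathcal F_k$. Since samples are independent, $\mathbb E[G\mid\mathcal F_k]=\mathbb E[G\mid x_1,\dots,x_k]$. Comparing squared norms proves the claim. ∎

The next two lemmas are deterministic. Functions take values in a real Hilbert space with norm $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm in time.

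**Lemma A.3.** *Let $c\in L^2(0,\infty)$, $\Phi(\tau)=\int_0^\tau c$ and $r_0^2=\int_0^\infty|\Phi(\tau+1)-\Phi(\tau)|^2d\tau$. For every integer $J\ge1$,*

$$\|\Phi\|_{L^2(0,1)}\le2J\sqrt{r_0\|c\|}+2^{-J/2}\|c\| .$$

*Proof.* For $0<\tau\le1$ and integers $l\ge0$, put

$$z_l(\tau)=\Phi(l+\tau)-\Phi(l+\tau/2),\qquad\psi(\tau)=\Big(\sum_{l\ge0}|\Phi(l+\tau+1)-\Phi(l+\tau)|^2\Big)^{1/2}.$$

Then $\int_0^1\psi^2=r_0^2$. Cauchy–Schwarz and the triangle inequality give

$$\sum_l|z_l|^2\le\frac\tau2\|c\|^2,\qquad\Big(\sum_l|z_{l+1}-z_l|^2\Big)^{1/2}\le\psi(\tau)+\psi(\tau/2).$$

As in the discrete Agmon inequality,

$$|z_0(\tau)|^2=\sum_l\big(|z_l|^2-|z_{l+1}|^2\big)\le\sqrt{2\tau}\,\|c\|\big(\psi(\tau)+\psi(\tau/2)\big).$$

For $0<\beta\le1$, we have $\int_0^1\psi(\beta\tau)\,d\tau\le r_0/\sqrt\beta$. Consequently,

$$\int_0^1|z_0(\beta\tau)|^2d\tau\le(2+\sqrt2)\,r_0\|c\|\le4r_0\|c\|.$$

Finally, $\Phi(\tau)=\sum_{i=0}^{J-1}z_0(2^{-i}\tau)+\Phi(2^{-J}\tau)$ and $|\Phi(2^{-J}\tau)|\le2^{-J/2}\|c\|$. The triangle inequality finishes the proof. ∎

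**Lemma A.4.** *Let $a\in L^2(\mathbb R)$ vanish on $(-\infty,0)$. For $t>0$ and $L\ge2$,*

$$\|R_{Lt}a\|^2-\int_0^\infty|P_ta|^2\ \le\ \epsilon_L\big(\|R_{t/L}a\|^2-\|R_{Lt}a\|^2\big),\qquad\epsilon_L=\frac{C\ln^4L}{L^2}.$$

*Proof.* By rescaling time, take $t=1$. Define

$$h=P_1a,\qquad y=R_Lh,\qquad b=a-R_La,\qquad c=R_{1/L}b,$$

$$\Delta=\int_{-1}^0|h|^2,\qquad r^2=\int_0^\infty|h-y|^2 .$$

The functions $h$ and $y$ vanish before $-1$. The functions $b$ and $c$ vanish before $0$, and $P_1b=h-y$.

*Step 1: an energy identity.* On $[-1,0]$, we have $|y|\le\frac1L\int_{-1}^0|h|\le\sqrt\Delta/L$. Squaring and integrating $h=y+Ly'$ gives

$$\int_0^\infty|h|^2=\int_0^\infty|y|^2+r^2-L|y(0)|^2 .$$

Therefore

$$\|y\|^2-\int_0^\infty|h|^2=\int_{-1}^0|y|^2+L|y(0)|^2-r^2\le\frac{2\Delta}L-r^2.\tag{4}$$

*Step 2: bounding $\Delta$.* Let $\Phi(\tau)=\int_0^\tau c$. Since $b=c+c'/L$ and $c(0)=0$, we have $\int_0^\tau b=\Phi(\tau)+c(\tau)/L$. Evaluating $P_1b=h-y$ on $(0,\infty)$ and on $(-1,0)$ gives, with $r_0$ as in Lemma A.3,

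$$r_0\le r+\frac{2\|c\|}L,\qquad\frac{\sqrt\Delta}2\le\|h-y\|_{L^2(-1,0)}\le\|\Phi\|_{L^2(0,1)}+\frac{\|c\|}L .$$

Lemma A.3 with $J=\lceil\log_2L\rceil$ now yields

$$\Delta\le CJ^2\big(r\|c\|+\|c\|^2/L\big).$$

Substitute this into (4) and maximize over $r$. The right side of (4) is then at most $CJ^4\|c\|^2/L^2$.

*Step 3: returning to $a$.* The map $a\mapsto c$ has squared multiplier $\ell_{1/L}(1-\ell_L)$. By (3) and Plancherel,

$$\|R_La\|^2-\|y\|^2\le\frac{2\|c\|^2}{L^2},\qquad\|c\|^2\le2\big(\|R_{1/L}a\|^2-\|R_La\|^2\big).$$

Combining these with Step 2 proves the lemma. ∎

We now apply this to each martingale increment of the text.

**Lemma A.5.** *The operators $\Lambda_t$ are nonincreasing in $t$, and $0\preceq\Lambda_t\preceq I$. For $t>0$ and $L\ge2$,*

$$\Lambda_{Lt}-\epsilon_L(\Lambda_{t/L}-\Lambda_{Lt})\ \preceq\ \tilde K_t\ \preceq\ \tilde B_t\ \preceq\ \Lambda_{t/4}.\tag{5}$$

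*Proof.* Let $\bar Y=\mathbb EY$, a deterministic function of period $s$. For $v\in\mathbb Z$, put

$$a_v(\tau)=\mathbb E[Y(v+\tau)\mid\mathcal F_v]-\mathbb E[Y(v+\tau)\mid\mathcal F_{v-1}],$$

viewed as a function with values in the Hilbert space of square-integrable random variables. It vanishes for $\tau<0$ by measurability, and for $\tau\ge s$ by independence of the samples. We have

$$Y(\tau)=\bar Y(\tau)+\sum_va_v(\tau-v).$$

Values of $a_v$ for different $v$ are orthogonal to each other and to constants, and $a_{v+s}$ has the same law as $a_v$. Grouping $v$ by its residue modulo $s$ gives, for $T\in\{\mathrm{Id},P_t,R_t\}$,

$$\|TY\|_*^2=\|T\bar Y\|_*^2+\frac1s\sum_{v=1}^s\|Ta_v\|^2 .$$

Conditioning on $\mathcal F_\tau$ keeps exactly the increments with $v\le\tau$. Hence

$$\tilde K_t(g)=\|P_t\bar Y\|_*^2+\frac1s\sum_{v=1}^s\int_0^\infty|P_ta_v|^2 .$$

All claims except the first inequality in (5) follow by comparing these expressions and their multipliers. For the first, apply Lemma A.4 to each $a_v$. For $\bar Y$, use Fourier series and the following consequence of (3):

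$$\ell_{Lt}-F_t\le\ell_{Lt}(1-F_t)\le4L^{-2}(\ell_{t/L}-\ell_{Lt}).$$

We choose the constant in $\epsilon_L$ so that $\epsilon_L\ge4L^{-2}$. ∎

To prove Theorem 4.2, take $L=u/(4t)\ge2$. Lemma A.5 gives

$$\tilde K_u\preceq\tilde B_u\preceq\Lambda_{Lt}\preceq\tilde K_t+\epsilon_LI\preceq\tilde B_t+\epsilon_LI .$$

By Lemmas A.1 and A.2, replacing $\tilde K$ by $K$ and $\tilde B$ by $M$ at either width costs at most $C_\rho/t$ in operator norm. Weyl's inequality finishes the proof. ∎

### A.4 Proof of Theorem 4.3

We may assume $j\le|V|$. By Lemma A.1 and $K_t\preceq B_t$, the quantity $\mathcal D_j(p)$ differs by at most $C_\rho$ from

$$\mathcal D^\circ=\sum_{t=1}^s\frac{\lambda_j(B_t)-\lambda_j(K_t)}t,$$

whose terms are nonnegative.

**Upper bound.** Lemma A.2 gives

$$\mathcal D^\circ\le\int_1^{s+1}\big(\lambda_j(\tilde B_t)-\lambda_j(\tilde K_t)\big)\frac{dt}t+C.\tag{6}$$

For measurable $\phi:(0,\infty)\to[0,H]$ and $0<\alpha<\beta$, a change of variables gives

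$$\int_1^{s+1}\big(\phi(\alpha t)-\phi(\beta t)\big)\frac{dt}t=\int_\alpha^\beta\phi(t)\frac{dt}t-\int_{\alpha(s+1)}^{\beta(s+1)}\phi(t)\frac{dt}t\le H\ln\frac\beta\alpha.\tag{7}$$

Let $\mathcal U$ be a top-$j$ eigenspace of $\Lambda_{Lt}$. The operator $\Lambda_{t/L}-\Lambda_{Lt}$ lies between $0$ and $I$. Its compression to $\mathcal U$ therefore has norm at most $1$, and at most its trace. By Ky Fan's principle, this trace is at most $S_j(\Lambda_{t/L})-S_j(\Lambda_{Lt})$. Restricting (5) to $\mathcal U$ yields

$$\lambda_j(\tilde K_t)\ge\lambda_j(\Lambda_{Lt})-\epsilon_L\min\big\{1,\ S_j(\Lambda_{t/L})-S_j(\Lambda_{Lt})\big\}.$$

Also $\lambda_j(\tilde B_t)\le\lambda_j(\Lambda_{t/4})$. Insert both bounds into (6), and apply (7) to $\lambda_j(\Lambda_t)\in[0,1]$ and $S_j(\Lambda_t)\in[0,j]$:

$$\mathcal D^\circ\le\ln(4L)+\epsilon_L\min\{\ln(s+1),\ 2j\ln L\}+C\le\ln L+\frac{Cn\ln^5L}{L^2}+C .$$

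The choice $L=\sqrt n\ln^3n$ proves the upper bound.

**Lower bound.** By enlarging $C_\rho$, we may assume that $n$ is large. Then $q=\lfloor n/(4\ln n)\rfloor$ satisfies $q\ge3$, $2q\le j$ and $(3q+3)\ln q\le n\le\ln s$. We use the distribution of Section 5.2, for which $\lambda_j$ is the smallest eigenvalue.

For $i\le q$, let $g_i(i,\pm)=\pm\sqrt{j-q}$, and let $g_i$ vanish on other tokens. It has unit norm. Exchanging $(i,+)$ and $(i,-)$ preserves the law of the stream. It acts on $L^2(\mu)$ as a reflection whose $(-1)$-eigenspace is spanned by $g_i$. Hence each $g_i$ is an eigenvector of $B_t$. The orthogonal complement of these vectors consists of the functions of the class.

Fix $i\le q$ and an integer $t$ in the range

$$\mathcal T_i=\big[\,T_i\sqrt q,\ \ iT_i/3\,\big].$$

These ranges are disjoint, and some are empty. The window leaves the current sample with probability at most $t/s\le q^{-2}$, and this event depends only on $k$. We bound $B_t$ from below in four cases.

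- A unit function $g$ of the class has $B_t(g)\ge1-q^{-2}$.
- For $i'<i$, the constant mode alone gives $B_t(g_{i'})\ge c_{i'}-q^{-2}\ge c_i+q^{-1}-q^{-2}$.
- For $i'>i$, the window lies in one block of length at most $T_{i'}$, except with probability at most $2t/T_{i'}\le q^{-2}$. So $B_t(g_{i'})\ge1-q^{-2}$.
- For $i'=i$, a window inside the sample meets at most $t/T_i+2\le3t/T_i\le i$ blocks. By Cauchy–Schwarz, its average sign has second moment at least $1/i$ in block mode. So $B_t(g_i)\ge c_i+(1-c_i)/i-q^{-2}=c_i+q^{-1}-q^{-2}$.

Since $c_i+q^{-1}\le1$, it follows that

$$\lambda_j(B_t)\ge c_i+q^{-1}-q^{-2}.$$

To bound $K_t(g_i)$ from above, reveal the class and mode of the current sample, which can only increase it. Tokens of later samples have conditional mean zero under $g_i$. In block mode, so do all blocks that have not yet begun, and at most $T_i$ tokens of the window remain. Thus

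$$\lambda_j(K_t)\le K_t(g_i)\le c_i+(T_i/t)^2 .$$

Comparison with integrals gives the following bounds, which also hold when $\mathcal T_i$ contains no integer:

$$\sum_{t\in\mathcal T_i}\frac1t\ge\ln\frac i{6\sqrt q},\qquad\sum_{t\in\mathcal T_i}\frac{T_i^2}{t^3}\le\frac2q .$$

Summing over $i$ and using $\ln q!\ge q\ln q-q$, we obtain

$$\mathcal D^\circ\ \ge\ \Big(\frac1q-\frac1{q^2}\Big)\sum_{i=1}^q\ln\frac i{6\sqrt q}-2\ \ge\ \frac12\ln q-C\ \ge\ \frac12\ln n-\frac12\ln\ln n-C .$$

This proves the lower bound. ∎

### A.5 Proof of Theorem 4.4

Let $\delta_t=S_d(B_t)-S_d(K_t)\ge0$. Take $L=2$ in (5), and take the trace of its first inequality on a top-$d$ eigenspace of $\Lambda_{2t}$. Together with $\tilde B_t\preceq\Lambda_{t/4}$, this gives

$$S_d(\tilde B_t)-S_d(\tilde K_t)\le S_d(\Lambda_{t/4})-S_d(\Lambda_{2t})+\epsilon_2\big(S_d(\Lambda_{t/2})-S_d(\Lambda_{2t})\big).$$

By Lemma A.2 and (7), $\sum_{t\le s}\delta_t/t\le Cd$. It therefore suffices to bound each of the three quantities by $C\delta_t+C_\rho d/t$.

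Write $W_t=(w_1,\dots,w_d)$, so that $\sum_iK_t(w_i)=S_d(K_t)$. Let $\bar W$ be the average of $W_t$ over the window.

*Part 1.* By (1), Lemma A.1 and $K_t\preceq B_t$, the excess look-around loss is

$$e_t=S_d(M_t)-\sum_iM_t(w_i)\le\delta_t+C_\rho d/t .$$

*Part 2.* Since $f_t(X)=\mathbb E[\bar W\mid X]$,

$$\mathbb E|f_t(X)-\bar W|^2=\sum_i\big(B_t(w_i)-K_t(w_i)\big)\le\delta_t .$$

*Part 3.* We use the standard eigengap argument. Choose an ordered orthonormal eigenbasis of $M_t$ whose first $d$ vectors have the same span as $W'_t$. Let $\pi_i$ be the squared norm of the projection of its $i$-th vector onto the span of $W_t$. Since $0\le\pi_i\le1$ and $\sum_i\pi_i=d$,

$$e_t=\sum_{i\le d}\lambda_i(M_t)(1-\pi_i)-\sum_{i>d}\lambda_i(M_t)\pi_i\ \ge\ \gamma_t\sum_{i\le d}(1-\pi_i)=\gamma_t\sum_{i\le d}\sin^2\theta_i ,$$

where the $\theta_i$ are the principal angles between the two spans. Aligning the principal vectors gives an orthogonal $O_t$ with

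$$\|W_t-O_tW'_t\|^2=2\sum_i(1-\cos\theta_i)\le2\sum_i\sin^2\theta_i .$$

Let $Z=\mathbb E[W_t(X^+)\mid X']$ under the look-around objective. Conditional expectation is a contraction, so $\gamma_t\mathbb E|Z-O_tf'_t(X')|^2\le2e_t$. Lemma A.1 gives $\mathbb E|Z-\bar W|^2\le C_\rho d/t$. Combining these bounds with Part 2 and $\gamma_t\le1$,

$$\gamma_t\,\mathbb E|f_t(X)-O_tf'_t(X')|^2\le3\big(\delta_t+C_\rho d/t+2e_t\big)\le C\delta_t+C_\rho d/t .$$

This completes the proof. ∎
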